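\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Acceleration with Piecewise-Constant Parameters:\\
$\log\log N$ Stages for Momentum and $\log^*N$ Stages for Stable Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often the parameters of a first-order method must change for
it to reach the optimal error $O(N^{-2})$ on smooth convex functions with $N$
gradient evaluations. For momentum methods whose parameters are constant on
each of $m$ stages, the minimax error is
\[
  \Theta\bigl(N^{-2+2^{1-m}}\bigr),
\]
uniformly in $m$. Hence $\log_2\log_2N+O(1)$ stages are necessary and
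sufficient. For $m=1$ the value is $(1+o(1))/(8N)$, so constant momentum gives
no asymptotic improvement on the Drori--Teboulle constant step. If each stage
may instead be any stable time-invariant method, with unlimited memory,
restarted within a bounded distance of the minimizer, then the minimax error is
$N^{-2}(\log^{(m)}N)^{\Theta(1)}$, where $\log^{(m)}$ is the $m$-fold
logarithm. Hence $\log^*N+O(1)$ stages are necessary and sufficient. With
unrestricted restart points the number is still $\Theta(\log^*N)$. The lower
bounds allow horizon-dependent parameters and arbitrary output rules. They are
proved by bounding the growth, across one stage, of the Schur complements of an
arbitrary performance-estimation certificate.
\end{abstract}

\section{Introduction}

Suppose that $f$ is a $1$-smooth convex function on $\mathbb R^p$ with a
minimizer $x_\star$ satisfying $\|x_0-x_\star\|\le1$. A fixed-step method
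evaluates the gradient at the points
\begin{equation}
  x_k=x_0-\sum_{j<k}W_{kj}\nabla f(x_j),\qquad k=0,\ldots,N-1,
  \label{eq:method}
\end{equation}
and then returns an output. If all coefficients $W_{kj}$ equal one number
$\alpha$, this is constant-step gradient descent. Drori and Teboulle~\cite{dt}
conjectured that the best choice is $\alpha=1+\rho_N$, where
$\rho_N^{2N}(2N\rho_N+2N+1)=1$, with error
\begin{equation}
  \frac1{2(2N\alpha+1)}=\frac{1+o(1)}{8N}.
  \label{eq:dt}
\end{equation}
This value follows from the work of Kim~\cite{kim}. Zhang~\cite{zhang} derived
it by constructing the low-rank certificate predicted by Grimmer, Shu, and
Wang~\cite{gsw}.

If the coefficients may change at every step, the best error has order
$N^{-2}$~\cite{ny,nesterov83,kf}. Less is known between these two extremes.
Arjevani and Shamir~\cite{as} showed that stationary methods whose coefficients
depend only on the smoothness constant cannot improve the exponent
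in~\eqref{eq:dt}. Their argument does not cover coefficients tuned to $N$, as
the Drori--Teboulle step is. Ghadimi, Feyzmahdavian, and Johansson~\cite{gfj}
proved $O(1/N)$ bounds for constant momentum. A fixed quadratic regularization,
combined with a constant-parameter method for strongly convex functions, gives
$O(N^{-2}\log^2N)$. Allen-Zhu and Hazan~\cite{ah} removed the logarithm by
using $O(\log N)$ stages of decreasing regularization. Varying only the stepsize
of gradient descent never gives the optimal order~\cite{jh}.

This paper treats the minimax problem in which the parameters are constant on
each of $m$ stages. Put $\ell_0(N)=N$ and
$\ell_{i+1}(N)=\max\{1,\log\ell_i(N)\}$, and let $\log^*N$ be the least $i$
with $\ell_i(N)=1$. The classes of methods are defined in
Section~\ref{sec:system}. The results, stated formally in
Theorem~\ref{thm:main} and Corollary~\ref{cor:count}, are
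\[
\begin{array}{c|c|c}
\text{class}&\text{minimax error with $m$ stages}&
\text{stages needed for }O(N^{-2})\\ \hline
\text{momentum}&\Theta\bigl(N^{-2+2^{1-m}}\bigr)&\log_2\log_2N+O(1)\\
\text{stable, bounded restarts}&N^{-2}\,\ell_m(N)^{\Theta(1)}&\log^*N+O(1)\\
\text{stable, arbitrary restarts}&\text{at least }N^{-2}\,\ell_{2m}(N)^{\Omega(1)}&
\Theta(\log^*N).
\end{array}
\]
Thus successive momentum stages give the exponents $1,\frac32,\frac74,\ldots$.
A pull toward the starting point of each stage does much better. Even with
unlimited memory, however, no bounded number of restarts of stable
constant-coefficient methods reaches Nesterov's rate.

\paragraph{Relation to certificate constructions.}
In~\cite{zhang}, one explicit system of multipliers is shown to certify one
method. A lower bound for a whole class must exclude every system of
multipliers. We use the performance-estimation dual of~\cite{dt,thg} for this
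purpose. Grimmer, Jo, and Park~\cite{gjp} factored the multiplier matrix into
triangular factors to prove that the optimized gradient method is the unique
optimal fixed-step method. The elimination in Section~\ref{sec:reduced} is a
form of that factorization, and~\eqref{eq:v} is a coarse version of their scalar
recursion. What is new here is the restriction that constant coefficients place
on the factors.

Several other ideas are borrowed. The description of stability by a transfer
function that omits a ray comes from robust control; see~\cite{lrp,ups}.
Lemma~\ref{lem:feedback} is a localized inequality of Zames--Falb
type~\cite{zf}. Appendix~\ref{app:transfer} adapts Bode's gain--phase
relation~\cite{bode}. Recursions leading to $\log\log N$ stages also occur in
batched bandit problems~\cite{prcs}.

The lower bounds follow the chain
\[
\begin{array}{c}
\text{an accurate method, with any output rule}\\
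\Downarrow\\
\text{a certificate with reduced masses }0=\mu_{-1}\le\mu_0\le\cdots\le\mu_{N-1}=1\\
\Downarrow\\
\text{limited growth of the reduced certificate across each stage}\\
\Downarrow\\
\text{a lower bound on the number of stages.}
\end{array}
\]

\paragraph{Scope of the results.}
All coefficients and switching times are chosen in advance. Momentum methods
may keep their velocity when the parameters change, whereas general stable
stages are restarted. For the latter class we determine the number of
logarithms in the rate, but not the power of $\ell_m(N)$, which lies between a
positive constant and $2$.

\section{The staged certificate system}
\label{sec:system}

Complete $W$ to a lower triangular $N\times N$ matrix by setting $W_{kk}=1$. An
\emph{output rule} is any deterministic map from the data
$(x_k,f(x_k),\nabla f(x_k))_{k<N}$ to a point $\widehat x$. Define
\[
  \mathcal E(W)=\inf_{\text{output rules}}\ \sup\
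  \bigl(f(\widehat x)-f(x_\star)\bigr),
\]
where the supremum runs over all dimensions and all pairs $(f,x_0)$ as in the
introduction.

A \emph{stage} is an interval of indices $[a,b]$ together with a real sequence
$H=(H_1,H_2,\ldots)$, its \emph{kernel}, such that
\[
  W_{kj}=H_{k-j},\qquad a\le j<k\le b.
\]
An \emph{$m$-stage method} is a matrix $W$ with a partition of $[0,N-1]$ into at
most $m$ stages.

It is a \emph{momentum method} if all entries of $W$ are nonnegative and every
kernel is nondecreasing. Examples are the heavy-ball method
$x_{k+1}=x_k-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1})$, with $x_{-1}=x_0$, and
Nesterov's method
\begin{equation}
  u_{k+1}=x_k-\alpha_k\nabla f(x_k),\qquad
  x_{k+1}=u_{k+1}+\beta_k(u_{k+1}-u_k),\qquad u_0=x_0,
  \label{eq:nesterov}
\end{equation}
whenever $\alpha_k,\beta_k\ge0$ are constant on each stage. Their kernels are
$H_j=\alpha(1+\cdots+\beta^{j-1})$ and $H_j=\alpha(1+\cdots+\beta^{j})$,
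respectively. The velocity may be kept or reset between stages. Let
$\mathcal M_m(N)$ be the infimum of $\mathcal E(W)$ over $m$-stage momentum
methods.

A kernel is \emph{stable} if the recursion
$x_k=1-\lambda\sum_{j<k}H_{k-j}x_j$, $k\ge0$, has a bounded solution for each
$\lambda\in(0,1]$. For gradient descent this means $0\le\alpha\le2$. No sign
condition and no bound on the memory is imposed. A \emph{stable restart method}
is a staged method whose kernels are stable and whose stages satisfy
\[
  W_{kj}=W_{aj},\qquad j<a\le k\le b .
\]
Each stage is then a fresh run from $x_a$, and $x_a-x_0$ may be any fixed
combination of the earlier gradients. The method is \emph{$D$-bounded} if every
restart point satisfies $|x_a|\le D$ when $x_0=1$ and $f(x)=\lambda x^2/2$,
$0<\lambda\le1$. For $2\le D\le\infty$, let $\mathcal R_{m,D}(N)$ be the infimum
of $\mathcal E(W)$ over $D$-bounded $m$-stage stable restart methods. The case
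$m=N$, $D=\infty$ contains every method~\eqref{eq:method}.

A \emph{certificate of accuracy $\eps>0$} for $W$ is an $N\times N$ matrix $M$
with nonpositive off-diagonal entries such that
\begin{equation}
  M\one>0,\qquad M^\top\one\ge0,\qquad \one^\top M\one=1,\qquad
  g^\top MWg\ge\frac{(g^\top M\one)^2}{4\eps}\quad(g\in\mathbb R^N).
  \label{eq:cert}
\end{equation}
Its off-diagonal entries are the negatives of the interpolation multipliers.

\begin{proposition}[Accurate methods have certificates]
\label{prop:dual}
If $W$ has no certificate of accuracy $\eps$, then $\eps\le1/4$ and
\[
  \mathcal E(W)\ge\eps\bigl(1-\tfrac32\sqrt\eps\bigr)\ge\eps/4 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:dual}.

\subsection{A two-stage illustration}

The following heuristic is not used in the proofs. Consider a stage with
momentum $1-1/h$ that starts with objective gap $E$. Its effective step is
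about $h$, so a Huber function leaves an error of order $1/(Nh)$. The gap $E$
can also turn into velocity and carry the iterates a distance $h\sqrt E$ past
the minimizer. A gentle slope on that side then leaves an error of order
$Eh/N$. The two effects balance at $h=E^{-1/2}$, with error $\sqrt E/N$.
Starting from $E=1$, the first stage gives $1/N$ and the second gives
$N^{-3/2}$.

\section{The reduced certificates}
\label{sec:reduced}

Fix a certificate $M$ of accuracy $\eps$. Put $M^{N-1}=M$, and let $M^{t-1}$ be
the Schur complement of the last diagonal entry $d_t=M^t_{tt}$ in $M^t$. Thus
$M^t$ is indexed by $0,\ldots,t$. For scalar sequences $g,y$, restricted to
these indices, define
\[
  B_t(g,y)=g^\top M^ty,\qquad \pi^t=(M^t)^\top\one,\qquad
  \mu_t=B_t(\one,\one),\qquad
  \|y\|_t=\Bigl(\sum_{j\le t}\pi^t_jy_j^2\Bigr)^{1/2},
\]
with $B_{-1}=0$. By the definition of the Schur complement,
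\begin{equation}
  B_t(g,y)=B_{t-1}(g,y)+U_t(g)V_t(y),\qquad
  U_t(g)=\frac{(g^\top M^t)_t}{\sqrt{d_t}},\quad
  V_t(y)=\frac{(M^ty)_t}{\sqrt{d_t}} .
  \label{eq:schur}
\end{equation}

\begin{lemma}[Elimination]
\label{lem:elim}
\begin{enumerate}
\item[(i)] Each $M^t$ has nonpositive off-diagonal entries, positive row sums,
and nonnegative column sums. Moreover $0=\mu_{-1}\le\cdots\le\mu_{N-1}=1$, and
for $s\le t$,
\begin{equation}
  \sum_{j\le s}\pi^t_j\le\mu_s,\qquad \sum_{s<j\le t}\pi^t_j\ge\mu_t-\mu_s .
  \label{eq:mass}
\end{equation}
\item[(ii)] For each $s$ there is $\psi^s\in[0,1]^N$, equal to $1$ on $[0,s]$,
such that $B_t(\psi^s,y)=B_s(\one,y)$ for all $y$ and all $t\ge s$.
\item[(iii)] $B_t(g,Wg)\ge B_t(g,\one)^2/(4\eps)$ for all $g$ and $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $M^t$ has the stated signs, and let $c=M^t\one$. Then $d_t>0$. The
entries, row sums, and column sums of $M^{t-1}$ are
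\[
  M^t_{ij}-\frac{M^t_{it}M^t_{tj}}{d_t},\qquad
  c_i-\frac{M^t_{it}c_t}{d_t}\ge c_i,\qquad
  \pi^t_j-\frac{\pi^t_tM^t_{tj}}{d_t}\ge\pi^t_j .
\]
Also $\mu_t-\mu_{t-1}=\pi^t_tc_t/d_t\ge0$. This proves (i).

Given $g_0,\ldots,g_s$, define the later entries successively by
$g_t=-\sum_{j<t}M^t_{jt}g_j/d_t$. The weights in this formula are nonnegative
and have sum at most $1$. For $t>s$ we have $U_t(g)=0$, and therefore
$B_t(g,y)=B_s(g,y)$. Extending $\one$ in this way gives (ii). Inserting the
extension of an arbitrary $g$ in~\eqref{eq:cert} gives (iii), because $W$ is
lower triangular.
\end{proof}

Write $\xi_t(g)=B_t(g,Wg)^{1/2}$ and $J(z)=(1+z)/(1-z)=1+2z+2z^2+\cdots$.

\begin{lemma}[Growth inequalities]
\label{lem:growth}
For all $t$ and $g$, all $n\ge1$, and all $r\in(0,1)$,
\begin{gather}
  \mu_t\le2\sqrt\eps\,\xi_t(\one),\qquad
  \xi_t(\one)\le\xi_{t-1}(\one)+\sqrt{\mu_t},\label{eq:step}\\
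  \|Wg\|_t\le3\sum_{s\le t}\xi_s(g),\label{eq:response}\\
  \|W^n\one\|_t\le\sqrt2\,J(r)^{2n-1}\sum_{s\le t}r^{-(t-s)}\sqrt{\mu_s}.
  \label{eq:powers}
\end{gather}
\end{lemma}

\begin{proof}
With $c=M^t\one$,
\[
  B_t(y,y)=-\frac12\sum_{i\ne j}M^t_{ij}(y_i-y_j)^2
  +\frac12\sum_j(c_j+\pi^t_j)y_j^2\ge\frac12\|y\|_t^2 .
\]
Hence $q_t=B_t(g,Ag)^{1/2}$ is defined both for $A=W$ and for $A=I$. Put
$U=U_t(g)$ and $V=V_t(Ag)$, so that $q_t^2=q_{t-1}^2+UV$. Since $A_{tt}=1$,
adding $x/\sqrt{d_t}$ to $g_t$ adds $x$ to both $U$ and $V$. Therefore
$q_{t-1}^2+(U+x)(V+x)\ge0$ for all real $x$. This gives the first of the
inequalities
\begin{equation}
  |U-V|\le2q_{t-1},\qquad q_t\le q_{t-1}+\min\{|U|,|V|\},\qquad
  |V|\le q_{t-1}+q_t .
  \label{eq:disc}
\end{equation}
The second follows from $UV\le U^2+2q_{t-1}|U|$ and its analogue for $V$. The
third follows from $V^2\le UV+2q_{t-1}|V|$.

We have $0\le U_t(\one)=\pi^t_t/\sqrt{d_t}\le\sqrt{\mu_t}$, since
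$\pi_t^t\le\min\{d_t,\mu_t\}$. Together with Lemma~\ref{lem:elim}(iii), this
proves~\eqref{eq:step}. The case $A=I$ gives
$\|y\|_t\le\sqrt2\sum_{s\le t}|V_s(y)|$. The last inequality
in~\eqref{eq:disc}, for $A=W$, then proves~\eqref{eq:response}.

Finally, the first two inequalities in~\eqref{eq:disc} give
$|V(Wg)|\le J*|U(g)|$ and $|U(y)|\le J*|V(y)|$ entrywise. Here $*$ is
convolution in $t$, and $J$ is identified with its coefficient sequence. By
induction, $|V(W^n\one)|\le J^{2n-1}*\sqrt\mu$. The coefficients of $J^{2n-1}$
of degree at most $i$ have sum at most $r^{-i}J(r)^{2n-1}$, which
proves~\eqref{eq:powers}.
\end{proof}

\begin{lemma}[Concave feedback]
\label{lem:feedback}
Let $\Phi:\mathbb R\to\mathbb R$ be concave, with $\Phi(0)=0$ and $\Phi\le\nu$.
Let $s\le t$. Suppose that $g_k$ is a supergradient of $\Phi$ at $(Wg)_k$ for
all $k\le t$, and that $g_k=0$ for $s<k\le t$. Then $\xi_t(g)^2\le\nu\mu_s$.
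\end{lemma}

\begin{proof}
Put $y=Wg$. The number $(M^ty)_k$ is a nonnegative combination of the
differences $y_k-y_j$ and $y_k-0$. Concavity therefore gives
$g_k(M^ty)_k\le(M^t\Phi(y))_k$. Multiply by $\psi^s_k$ and sum over $k\le t$.
Since $\psi^s_kg_k=g_k$, we obtain
\[
  \xi_t(g)^2\le B_t(\psi^s,\Phi(y))=B_s(\one,\Phi(y))\le\nu\mu_s .\qedhere
\]
\end{proof}

Set $v_t=\xi_t(\one)/(2\sqrt\eps)$, with $v_{-1}=0$. By~\eqref{eq:step},
$\mu_t\le4\eps v_t$ and $v_t\le v_{t-1}+\sqrt{v_t}$. Consequently
\begin{equation}
  \sqrt{v_t}\le\sqrt{v_{t-1}}+1,\qquad \frac1{4\eps}\le v_{N-1}\le N^2 .
  \label{eq:v}
\end{equation}
Nothing so far has used the stages. The next two theorems show how much they
slow the growth of the reduced certificate.

\begin{theorem}[One momentum stage]
\label{thm:mom}
If $[a,b]$ is a stage of a momentum method, then
\[
  v_b+1\le36N\sqrt{v_{a-1}+1}.
\]
\end{theorem}

\begin{theorem}[One stable stage]
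\label{thm:stable}
For each $D\in[2,\infty]$ there is $C\ge1$ with the following property. Let
$[a,b]$ be a stage of a $D$-bounded stable restart method. Suppose that $X\ge2$,
$\eps\le X/N^2$, and $\mu_b\ge1/X$. Put
\[
  Y(X)=\begin{cases}\exp(X^C),&D<\infty,\\ \exp\exp(X^C),&D=\infty.\end{cases}
\]
Then $N\le Y(X)$ or $\mu_{a-1}\ge1/Y(X)$.
\end{theorem}

They are proved in Sections~\ref{sec:mom} and~\ref{sec:stable}.

\section{Growth across a momentum stage}
\label{sec:mom}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
Let $q=\lceil\sqrt{v_{a-1}+1}\,\rceil$ and $s=a+q-1$. By~\eqref{eq:v}, $q\le N$
and $v_t\le4q^2$ for $a\le t\le\min\{s,b\}$. If $b\le s$, then $v_b\le4Nq$.

Suppose that $b>s$, and put $\psi=\psi^s$. The sequences $W\one$ and $W\psi$ are
nonnegative and agree on $[0,s]$. For $s<k\le b$, monotonicity of the kernel
gives
\[
  (W\psi)_k\ge\sum_{j=a}^sH_{k-j}\ge qH_{k-s},\qquad
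  (W\one-W\psi)_k\le\sum_{j=s+1}^kW_{kj}\le1+NH_{k-s}.
\]
Thus $W\one\le\one+(2N/q)W\psi$ on $[0,b]$. Pairing with $\pi^b$ yields
\[
  \xi_b(\one)^2\le\mu_b+\frac{2N}{q}B_b(\one,W\psi).
\]
By Lemma~\ref{lem:elim}(ii), $B_b(\psi,W\one)=\xi_b(\psi)^2=\xi_s(\one)^2\ge0$.
The Cauchy--Schwarz inequality for the nonnegative quadratic form $\xi_b^2$
therefore gives
\[
  B_b(\one,W\psi)\le B_b(\one,W\psi)+B_b(\psi,W\one)\le2\xi_b(\one)\xi_s(\one).
\]
After division by $4\eps$ we have $v_b^2\le v_b+(4N/q)v_bv_s$, so
$v_b\le1+16Nq$. In both cases $v_b+1\le18Nq\le36N\sqrt{v_{a-1}+1}$.
\end{proof}

For a single stage, the same comparison gives the sharp leading constant.

\begin{lemma}[Constant momentum]
\label{lem:one}
A certificate for a one-stage momentum method has $\eps\ge1/(8N-4)$.
\end{lemma}

\begin{proof}
Put $n=N-1$, $x=4\eps$, and $\psi=\psi^0$. We must show that $x(2n+1)\ge1$, and
may assume $nx\le1$. For $k\ge1$ we have $(W\psi)_k\ge H_k$ and
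$(W\one)_k\le1+nH_k$. Hence $g=\one-n\psi$ satisfies $Wg\le\one$. Since
$B_n(\psi,y)=\mu_0y_0$,
\[
  B_n(g,Wg)\le1+n(n-1)\mu_0,\qquad B_n(g,\one)=1-n\mu_0 .
\]
Also $\mu_0\le xv_0\le x$. Thus~\eqref{eq: cert-one} below follows
from~\eqref{eq:cert}:
\begin{equation}
  x\bigl(1+n(n-1)x\bigr)\ge(1-nx)^2 .
  \label{eq: cert-one}
\end{equation}
It rearranges to $x(2n+1)\ge1+nx^2$.
\end{proof}

\section{Growth across a stable stage}
\label{sec:stable}

For an arbitrary method, \eqref{eq:v} allows $\sqrt{\mu_t}$ to grow in proportion
to the elapsed time. We show that within a stable stage it grows with a smaller
exponent, except on a controlled number of time scales.

\subsection{The spectral measure}

Let $H$ be the kernel of the stage $[a,b]$, and define
\[
  K(z)=1+\sum_{j\ge1}H_jz^j,\qquad S_k=[z^k]\frac{K(z)}{1-z},\qquad
  Q_k(\lambda)=[z^k]\frac1{(1-z)(1+\lambda K(z))}.
\]
The restart structure means that
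\begin{equation}
  (Wg)_{a+k}=L(g)+g_{a+k}+\sum_{j<k}H_{k-j}\,g_{a+j},\qquad
  L(g)=\sum_{j<a}W_{aj}g_j .
  \label{eq:restart}
\end{equation}

\begin{lemma}[Stable kernels]
\label{lem:spectral}
There is a probability measure $\sigma$ on $[0,\pi]$ such that, in the unit disk,
\[
  K=P^2,\qquad \operatorname{Re}P>0,\qquad
  P(z)=1+2\sum_{j\ge1}z^j\int\cos(j\theta)\,d\sigma(\theta).
\]
In particular $|H_j|\le[z^j]J^2=4j$, and
\begin{equation}
  [z^k]\frac{P(z)}{1-z}
  =\int\frac{\sin((k+\frac12)\theta)}{\sin(\theta/2)}\,d\sigma(\theta),
  \label{eq:dirichlet}
\end{equation}
where the integrand has modulus at most $\min\{2k+1,\pi/\theta\}$.
\end{lemma}

\begin{proof}
The recursion that defines stability has generating function
$1/[(1-z)(1+\lambda(K-1))]$. This is holomorphic in the disk for each
$\lambda\in(0,1]$. Hence $K$ is meromorphic there and omits $(-\infty,0]$. It has
no pole, since near a pole it would take all large values. The principal square
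root $P$ has positive real part, real coefficients, and $P(0)=1$. The Herglotz
representation~\cite{duren} supplies $\sigma$.
\end{proof}

We prove Theorem~\ref{thm:stable} by contradiction. Put $\delta=\exp(-X^{C_1})$,
where the large constant $C_1=C_1(D)$ is chosen last. For the rest of this
section, assume the hypotheses of the theorem and
\begin{equation}
  N\ge\delta^{-2},\qquad
  \mu_{a-1}\le\begin{cases}\delta^4,&D<\infty,\\
  \delta^4e^{-2/\delta^2},&D=\infty.\end{cases}
  \label{eq:contra}
\end{equation}
It suffices to show that this is impossible.

A quantity is \emph{polynomial} if it is at most $X^{C}$, where $C$ depends on $D$
but not on $C_1$. Taking $C_1$ large makes each polynomial quantity below smaller
than $1/\delta$. From now on, $C$ and the constants in $O(\cdot)$ are absolute
unless stated otherwise.

We need one elementary estimate. Let $1\le\Gamma\le T/2$ and
$1\le\kappa\le e^{\Gamma/T}$, and put $F_t=\sum_{s\le t}\kappa^{t-s}\sqrt{\mu_s}$.
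If $t_0<t_1\le t_0+T$, then
\begin{equation}
  F_{t_0}\le2e^\Gamma TZ,\quad
  \sqrt{\mu_t}\le Z+\frac\Gamma TF_t\ \ (t_0<t\le t_1)
  \quad\Longrightarrow\quad \sqrt{\mu_{t_1}}\le e^{6\Gamma}Z .
  \label{eq:gronwall}
\end{equation}
Indeed, $F_t+TZ\le\kappa(1-\Gamma/T)^{-1}(F_{t-1}+TZ)\le e^{3\Gamma/T}(F_{t-1}+TZ)$.
Hence $\sqrt{\mu_{t_1}}\le(\Gamma/T)(F_{t_1}+TZ)\le3\Gamma e^{4\Gamma}Z$.

\begin{lemma}[Low-frequency mass]
\label{lem:low}
For $G=352X^3$ one has $\sigma([0,G/N])\ge1/G$.
\end{lemma}

\begin{proof}
Put $y=W\one$ and $\gamma=1/(8X^3)$, so that $G=44/\gamma$.
Lemma~\ref{lem:elim}(iii) gives $\sum_j\pi^b_jy_j\ge2\gamma N^2$.
By Lemma~\ref{lem:growth},
\[
  \|y\|_t\le3N\sum_{s\le t}\sqrt{\mu_s}\le3N^2 .
\]
The indices $j<a$ thus contribute at most $3N^2\sqrt{\mu_{a-1}}\le\gamma N^2$ to
$\sum_j\pi^b_jy_j$. Hence $y\ge\gamma N^2$ at some index of the stage.

Suppose that $\sigma([0,G/N])<1/G$. The coefficients of $P$ have modulus at most
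$2$, so~\eqref{eq:dirichlet} gives
\[
  |S_k|\le2N\cdot(2+\pi)N/G\le\gamma N^2/4,\qquad k<N.
\]
Since $y_{a+k}=L(\one)+S_k$, it follows that $y\ge\gamma N^2/2$ on the entire
stage. By~\eqref{eq:mass},
\[
  \sqrt{\mu_t}\le\sqrt{\mu_{a-1}}+\frac6{\gamma N}\sum_{s\le t}\sqrt{\mu_s},
  \qquad a\le t\le b .
\]
Now~\eqref{eq:gronwall} gives $\sqrt{\mu_b}\le e^{36/\gamma}\delta^2$, which
contradicts $\mu_b\ge1/X$.
\end{proof}

For integers $T\ge T_0:=\lceil\delta N\rceil$, define
\[
  Z(T)=\delta+\sqrt{\mu_{\min\{a+T,b\}}}.
\]
Note that $T\ge1/\delta$ and $N\sqrt{\mu_{a-1}}\le\delta T$. At
$t=\min\{a+T_0,b\}$, the inequalities~\eqref{eq:step} give
$\mu_t\le4\sqrt\eps\,T_0Z(T_0)$. Hence
$Z(T_0)\le\delta+\frac12Z(T_0)+2\sqrt\eps\,T_0$, and so
\begin{equation}
  Z(T_0)\le10\sqrt X\,\delta .
  \label{eq:start}
\end{equation}

\subsection{Arbitrary scales}

The next lemma concerns only the kernel. Its proof is in
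Appendix~\ref{app:transfer}.

\begin{lemma}[Small values of the quadratic response]
\label{lem:small}
Suppose that $G\ge2$ and $\sigma([0,G/N])\ge1/G$. Let $1\le E<\infty$ and
$\Lambda=G^{CE}$, with $C$ a suitable absolute constant. For
$360\Lambda\le k\le N$:
\begin{enumerate}
\item[(i)] $|Q_k|\le1/(2E)$ on a subinterval of $[0,2\Lambda/k^2]$ of length at
least $1/(CE\Lambda k^2)$;
\item[(ii)] $Q_k$ has a complex zero of modulus at most $(36\Lambda/k)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Doubling]
\label{lem:double}
There is a polynomial $\Gamma$ such that $Z(2T)\le e^{7\Gamma}Z(T)$ for all
$T\ge T_0$.
\end{lemma}

\begin{proof}
We may assume $a+T<b$. Let $a+T<t\le\min\{a+2T,b\}$, and put
$g^\lambda=(I+\lambda W)^{-1}\one$. By~\eqref{eq:restart},
\[
  g^\lambda_{a+k}=\bigl(1-\lambda L(g^\lambda)\bigr)Q_k(\lambda).
\]

First let $D<\infty$. For $\lambda>0$, the sequence $\lambda g^\lambda$ consists
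of the gradients produced from $x_0=1$ on the quadratic with curvature
$\lambda/(1+\lambda)$. The corresponding restart point is
$1-\lambda L(g^\lambda)$, which therefore has modulus at most $D$. Apply
Lemma~\ref{lem:small}(i) with $E=D$. For each $j\in(a+T,t]$, the average of
$(1-g^\lambda_j)^2$ over $0<\lambda\le2\Lambda/T^2$ is at least $1/(CD\Lambda^2)$.

On the other hand, Lemma~\ref{lem:feedback} with $\Phi(y)=y-\lambda y^2/2$ gives
$\xi_s(g^\lambda)^2\le\mu_s/(2\lambda)$. For the same range of $\lambda$,
\eqref{eq:response} gives
\[
  \|\one-g^\lambda\|_t=\lambda\|Wg^\lambda\|_t
  \le\frac{3\sqrt\Lambda}T\sum_{s\le t}\sqrt{\mu_s}.
\]
Square, average over $\lambda$, and use~\eqref{eq:mass}. The result is
\begin{equation}
  \sqrt{\mu_t-\mu_{a+T}}\le\frac\Gamma T\sum_{s\le t}\kappa^{t-s}\sqrt{\mu_s},
  \label{eq:volterra}
\end{equation}
with $\kappa=1$ and $\Gamma=C\sqrt D\,\Lambda^{3/2}$.

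Now let $D=\infty$. Apply Lemma~\ref{lem:small}(ii) with $E=1$, and put
$\tau=(36\Lambda/T)^2\le1/100$. For each $j\in(a+T,t]$, the convergent series
$g^\lambda_j=\sum_{n\ge0}(-\lambda)^n(W^n\one)_j$ vanishes somewhere in
$|\lambda|\le\tau$. Hence $\sum_{n\ge1}\tau^n|(W^n\one)_j|\ge1$, and
\[
  \sqrt{\mu_t-\mu_{a+T}}\le\sum_{n\ge1}\tau^n\|W^n\one\|_t .
\]
Use~\eqref{eq:powers} with $r=e^{-8\sqrt\tau}$, for which
$J(r)\le1/(2\sqrt\tau)$. Summing the geometric series
gives~\eqref{eq:volterra} with $\Gamma=288\Lambda$ and $\kappa=e^{\Gamma/T}$.

In both cases~\eqref{eq:contra} implies $N\kappa^N\sqrt{\mu_{a-1}}\le\delta T$.
Therefore $F_{a+T}\le2e^\Gamma TZ(T)$, and~\eqref{eq:gronwall} yields
$Z(2T)\le\delta+e^{6\Gamma}Z(T)\le e^{7\Gamma}Z(T)$.
\end{proof}

\subsection{Regular scales}

Let $R$ be the least power of $2$ with $R\ge(28G)^4$. Put $\eta=c_0G^{-4}R^{-4}$,
where $c_0$ is a small absolute constant. Both $R$ and $1/\eta$ are polynomial.
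Call $T\ge T_0$ \emph{regular} if
\[
  T\le\frac{\eta N}G,\qquad
  \sigma\Bigl(\Bigl(\frac\eta T,\frac1{\eta T}\Bigr]\Bigr)\le\eta .
\]
At such a scale the stage acts like an undamped particle, which keeps moving
after a short push.

\begin{lemma}[Persistence of a pulse]
\label{lem:pulse}
If $T$ is regular, then $Z(RT)\le R^{3/4}Z(T)$.
\end{lemma}

\begin{proof}
We may assume $a+T<b$. Put $p=\sigma([0,\eta/T])\ge1/G$ and $d=2p^2\le2$. Split
the integral~\eqref{eq:dirichlet} at $\eta/T$ and $1/(\eta T)$. For $k\le RT$ it
equals $2p(k+1)+O(\eta R^3T)$. With $P_0=2p/(1-z)$,
\[
  \frac{K}{1-z}=\frac{P_0^2}{1-z}+(P+P_0)\frac{P-P_0}{1-z}.
\]
Hence $S_k=dk^2+O(\eta R^4T^2)$. Choose $c_0$ so that
\begin{equation}
  |S_k-dk^2|\le d^2T^2/200,\qquad 0\le k\le RT .
  \label{eq:parabola}
\end{equation}

For $\nu\ge0$, define $g_k$ recursively, for $0\le k\le b$, as the point of $[0,1]$
nearest to $\nu-\sum_{j<k}W_{kj}g_j$. Then $g_k$ is a supergradient of
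$\Phi(y)=\min\{y,\nu\}$ at $(Wg)_k$. The number $L(g)$ is a bounded continuous
function of $\nu$ that vanishes at $\nu=0$. We may therefore choose $\nu>0$ with
\[
  \nu-L(g)=dT^2/4 .
\]

Let $k_0$ be the first index with $S_{k_0}>dT^2/4$. By~\eqref{eq:restart},
$g_{a+k}=1$ for $0\le k<k_0$. By~\eqref{eq:parabola}, $0.45T\le k_0\le0.55T$. Put
$w=\lceil dT/16\rceil\le dT/10$. We claim that
\begin{equation}
  g_{a+k}=0,\qquad (Wg)_{a+k}\ge\nu+\tfrac14dT(k-k_0)
  \label{eq:flight}
\end{equation}
whenever $k_0+w\le k\le\min\{RT,b-a\}$.

Assume the claim for smaller $k$. Since $|H_j|\le4j$, three applications
of~\eqref{eq:parabola} give
\begin{align*}
  \sum_{j<k}H_{k-j}\,g_{a+j}
  &\ge S_k-S_{k-k_0}-4w(k-k_0)\\
  &\ge S_{k_0}+(2dk_0-4w)(k-k_0)-3d^2T^2/200\\
  &\ge\tfrac14dT^2+\tfrac14dT(k-k_0).
\end{align*}
The last line uses $2dk_0-4w\ge dT/2$ and $k-k_0\ge dT/16$. Adding $L(g)$
proves~\eqref{eq:flight}. In particular, for $T\le k\le\min\{RT,b-a\}$,
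\[
  g_{a+k}=0,\qquad (Wg)_{a+k}\ge\nu+dTk/10\ge\sqrt{0.4\,\nu dTk}.
\]

Let $u\in\{T,2T,4T,\ldots,RT/2\}$ satisfy $a+u<b$, and put $t=\min\{a+2u,b\}$.
Lemma~\ref{lem:feedback} gives $\xi_s(g)^2\le\nu\mu_{\min\{s,a+T\}}$ for $s\le t$.
By~\eqref{eq:mass} and~\eqref{eq:response},
\[
  \sqrt{0.4\,\nu dTu}\,\sqrt{\mu_t-\mu_{a+u}}
  \le3\sqrt\nu\bigl(N\sqrt{\mu_{a-1}}+3u\sqrt{\mu_{a+T}}\bigr)
  \le9\sqrt\nu\,uZ(T).
\]
Since $d\ge2/G^2$, this implies $Z(2u)\le Z(u)+11G\sqrt{u/T}\,Z(T)$. Summing over
$u$ gives $Z(RT)\le28G\sqrt R\,Z(T)\le R^{3/4}Z(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $T_j=R^jT_0$, and let $n$ be the least index with $T_n\ge N$. Then
$R^n\le R/\delta$.

Among $T_0,\ldots,T_{n-1}$, at most $1+\log_2(G/\eta)$ exceed $\eta N/G$. Each
frequency belongs to at most $1+2\log_2(1/\eta)$ of the intervals
$(\eta/T_j,1/(\eta T_j)]$. Hence at most $(1+2\log_2(1/\eta))/\eta$ of these
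intervals have mass greater than $\eta$. The number of irregular scales is
therefore polynomial.

At a regular scale use Lemma~\ref{lem:pulse}. At an irregular scale use
Lemma~\ref{lem:double} $\log_2R$ times. Together with~\eqref{eq:start}, this gives
\[
  X^{-1/2}\le\sqrt{\mu_b}\le Z(T_n)
  \le\exp(X^{C_2})\,(R/\delta)^{3/4}\cdot10\sqrt X\,\delta ,
\]
where $C_2$ does not depend on $C_1$. The right side contains the factor
$\delta^{1/4}=\exp(-X^{C_1}/4)$, so the inequality fails for large $C_1$.
Thus~\eqref{eq:contra} is impossible.
\end{proof}

\section{Staged upper bounds and minimax rates}

\subsection{Matching constructions}

Both constructions restart Nesterov's method at its last point $u_n$, which is
also the output of the final stage. The one-stage estimates are standard in form;
we track the distance to the minimizer as well as the objective gap. If fewer than
$N$ gradients are used, the last stage is prolonged and the extra gradients are
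ignored.

\begin{lemma}[Momentum schedule]
\label{lem:upM}
$\mathcal M_m(N)\le CN^{-2+2^{1-m}}$ for all $m,N\ge1$.
\end{lemma}

\begin{proof}
Run~\eqref{eq:nesterov} with $\alpha=1$ and $\beta=1-\theta$, where
$0<\theta\le1$. Put $\Delta_k=f(u_k)-f(x_\star)$, $r=\|u_0-x_\star\|$, and
\[
  w_0=0,\qquad w_k=u_k-u_{k-1},\qquad p_k=\theta(u_k-x_\star)+\beta w_k .
\]
Convexity and smoothness give
$f(u_{k+1})\le f(z)+\frac12\|x_k-z\|^2-\frac12\|u_{k+1}-z\|^2$ for every $z$. The
choices $z=u_k$ and $z=\beta u_k+\theta x_\star$ yield
\[
  \Delta_{k+1}+\tfrac12\|w_{k+1}\|^2\le\Delta_k+\tfrac{\beta^2}2\|w_k\|^2,\qquad
  \Delta_{k+1}+\tfrac12\|p_{k+1}\|^2\le\beta\Delta_k+\tfrac12\|p_k\|^2 .
\]
Summation gives $\frac\theta2\sum_{k\ge1}\|w_k\|^2\le\Delta_0$ and
$\theta\sum_{k\ge1}\Delta_k\le\Delta_0+\frac12\theta^2r^2$. It also gives
$\|p_k\|^2\le\theta^2r^2+2\beta\Delta_0$. The quantity
$\Delta_k+\frac12\|w_k\|^2$ is nonincreasing, and
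$u_{k+1}-x_\star=\beta(u_k-x_\star)+p_{k+1}$. Therefore
\begin{equation}
  \Delta_n\le\frac1n\Bigl(\frac{2\Delta_0}\theta+\frac{\theta r^2}2\Bigr),\qquad
  \|u_n-x_\star\|^2\le r^2+\frac{2\beta\Delta_0}{\theta^2}.
  \label{eq:stageM}
\end{equation}

Assume first that $2^m\le N$. Set $E_0=1$. For stage $i$, write $j=m-i+1$ and take
\[
  n_i=\lfloor N/2^j\rfloor,\qquad
  \theta_i=\min\{1,2^j\sqrt{E_{i-1}}\},\qquad
  E_i=6\cdot4^j\sqrt{E_{i-1}}/N .
\]
We show by induction that the gap after stage $i$ is at most $E_i$.
By~\eqref{eq:stageM}, the stage increases the squared distance by at most
$2\cdot4^{-j}$. Thus every stage starts with $r^2\le2$ and $\Delta_0\le1$. Its
final gap is at most $3\cdot2^j\sqrt{E_{i-1}}/n_i\le E_i$. Finally,
\[
  E_m=\prod_{j=1}^m\bigl(6\cdot4^j/N\bigr)^{2^{1-j}}\le6^24^4N^{-2+2^{1-m}} .
\]
If $2^m>N\ge2$, use $m'=\lfloor\log_2N\rfloor$ stages, for which $N^{2^{1-m'}}$ is
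bounded. The case $N=1$ is trivial.
\end{proof}

\begin{lemma}[Restart schedule]
\label{lem:upR}
$\mathcal R_{m,2}(N)\le C\,\ell_m(N)^2/N^2$ for all $m,N\ge1$.
\end{lemma}

\begin{proof}
For $0<\theta\le1/2$, the function $F=f+\theta^2\|\cdot-u_0\|^2$ is $2$-smooth and
$2\theta^2$-strongly convex. Let $\bar x$ be its minimizer.
Apply~\eqref{eq:nesterov} to $F$ with $\alpha=1/2$ and
$\beta=(1-\theta)/(1+\theta)$. Nesterov's estimate~\cite[Section~2.2]{lectures}
states that
\[
  F(u_n)-F(\bar x)\le(1-\theta)^n
  \bigl(F(u_0)-F(\bar x)+\theta^2\|u_0-\bar x\|^2\bigr)
  \le2e^{-\theta n}\Delta_0 .
\]
The recursion for $x_k-u_0$ is linear with constant coefficients and is driven by
$\nabla f(x_k)$. It therefore has a kernel, and the estimate shows that this kernel
is stable. Moreover $F(\bar x)\le f(x_\star)+\theta^2r^2$, and
$\|\bar x-x_\star\|\le r$ because the proximal map is nonexpansive. Hence
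\begin{equation}
  \Delta_n\le\theta^2r^2+2e^{-\theta n}\Delta_0,\qquad
  \|u_n-x_\star\|\le r+\theta^{-1}\sqrt{2e^{-\theta n}\Delta_0}.
  \label{eq:stageR}
\end{equation}

Write $\ell_i=\ell_i(N)$, and assume first that $\ell_m\ge1100$. For stage $i$, put
$j=m-i+1$ and take
\[
  n_i=\lfloor N/2^j\rfloor,\qquad\theta_i=8\ell_i/n_i .
\]
Since $\ell_{i-1}=e^{\ell_i}$, we have $2^j\le\sqrt{\ell_i}$. Thus
$2\le N\theta_i\le16\ell_i^{3/2}$, $\theta_i\le1/2$, and
$e^{-\theta_in_i}=\ell_{i-1}^{-8}$.

Suppose that the stage starts with $r\le2$ and $N^2\Delta_0\le\ell_{i-1}^4$, as the
first one does. By~\eqref{eq:stageR},
\[
  N^2\Delta_{n_i}\le4(N\theta_i)^2+2\le\ell_i^4,
\]
and the distance increases by at most $\ell_{i-1}^{-2}$. These increments have sum
less than $1$. The induction therefore continues, and the method is $2$-bounded. In
the last stage $N\theta_m\le32\ell_m$, which proves the claim.

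If $\ell_m<1100$, use the largest $m'\ge1$ with $\ell_{m'}\ge1100$. Then
$\ell_{m'}<e^{1100}$. If no such $m'$ exists, $N$ is bounded and the output $x_0$
suffices.
\end{proof}

\subsection{The minimax theorem}

\begin{theorem}[Minimax rates with $m$ stages]
\label{thm:main}
There are an absolute constant $C$ and constants $c_D>0$ such that, for all
$m,N\ge1$,
\begin{align*}
  C^{-1}N^{-2+2^{1-m}}&\le\mathcal M_m(N)\le CN^{-2+2^{1-m}},\\
  c_D\,\frac{\ell_m(N)^{c_D}}{N^2}&\le\mathcal R_{m,D}(N)
    \le C\,\frac{\ell_m(N)^2}{N^2}\qquad(2\le D<\infty),\\
  c_\infty\frac{\ell_{2m}(N)^{c_\infty}}{N^2}&\le\mathcal R_{m,\infty}(N)
    \le C\,\frac{\ell_m(N)^2}{N^2}.
\end{align*}
Moreover $\mathcal M_1(N)=(1+o(1))/(8N)$, and the Drori--Teboulle constant step
attains this asymptotic value.
\end{theorem}

\begin{proof}
The upper bounds are Lemmas~\ref{lem:upM} and~\ref{lem:upR}.

Let $W$ be an $m$-stage method. By~\eqref{eq:v}, every certificate has
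$\eps\ge1/(4N^2)$. Proposition~\ref{prop:dual} therefore shows that
$\mathcal E(W)>0$, and that $W$ has a certificate of accuracy
$\eps=5\mathcal E(W)$.

For a momentum method, iterate Theorem~\ref{thm:mom} from $v_{-1}=0$. This gives
\[
  \frac1{4\eps}\le v_{N-1}\le(36N)^{2-2^{1-m}} .
\]

For a stable restart method, put $X_0=8N^2\eps\ge2$ and $X_{i+1}=Y(X_i)$. Apply
Theorem~\ref{thm:stable} to the stages in reverse order, starting from
$\mu_{N-1}=1$. Its second alternative cannot hold at the first stage, because
$\mu_{-1}=0$. Hence $N\le X_m$. There is $C'=C'(D)$ such that, for all $X\ge2$,
\[
  Y(X)^{C'}\le\exp(X^{C'})\quad(D<\infty),\qquad
  Y(X)^{C'}\le\exp\exp(X^{C'})\quad(D=\infty).
\]
It follows that $X_0^{C'}$ is at least $\ell_m(N)$ in the first case and at least
$\ell_{2m}(N)$ in the second.

Finally, Lemma~\ref{lem:one} and Proposition~\ref{prop:dual}, with $\eps=1/(8N)$,
give $\mathcal M_1(N)\ge(1-o(1))/(8N)$. The matching upper bound is the
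guarantee~\eqref{eq:dt} for $N$ steps of gradient descent~\cite{kim,zhang}.
\end{proof}

\begin{corollary}[Number of stages needed for the optimal order]
\label{cor:count}
Fix a sufficiently large constant $A$. As $N\to\infty$, the least number of stages
for which the minimax error is at most $A/N^2$ is
\begin{enumerate}
\item[(i)] $\log_2\log_2N+O_A(1)$ for momentum methods;
\item[(ii)] $\log^*N+O_{A,D}(1)$ for $D$-bounded stable restart methods,
$2\le D<\infty$;
\item[(iii)] between $\frac12\log^*N-O_A(1)$ and $\log^*N$ for arbitrary stable
restart methods.
\end{enumerate}
\end{corollary}

\begin{proof}
The factor $N^{2^{1-m}}$ stays bounded exactly when $m\ge\log_2\log_2N-O(1)$. The
factor $\ell_m(N)$ stays bounded exactly when $m\ge\log^*N-O(1)$. Apply
Theorem~\ref{thm:main}.
\end{proof}

\appendix

\section{Duality and arbitrary output rules}
\label{app:dual}

This appendix proves Proposition~\ref{prop:dual}. Put
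$y_k=x_0-\sum_{j\le k}W_{kj}g_j$. Consider the semidefinite program whose variables
are the Gram matrix of $x_0,g_0,\ldots,g_{N-1}$ and real numbers $h_k,\tau$. It
maximizes $\tau$ subject to
\begin{equation}
  \|x_0\|^2\le1,\qquad \tau\le h_j\le\langle g_j,y_j\rangle,\qquad
  h_i\ge h_j+\langle g_j,y_i-y_j\rangle .
  \label{eq:pep}
\end{equation}
These are the interpolation inequalities of~\cite{thg}, written in the variables
$h_k=f(x_k)-f(x_\star)-\frac12\|g_k\|^2$ with $x_\star=0$. The value $\eps_\star$
lies in $[0,1/4]$, since $h_0\le\langle g_0,x_0-g_0\rangle\le1/4$.

\paragraph{The dual.}
Attach nonnegative multipliers $\eps,\pi_j,c_j,\lambda_{ij}$ to the four families
in~\eqref{eq:pep}, in that order. Define $M$ by $M_{ji}=-\lambda_{ij}$ for $i\ne j$
and by $M\one=c$. The Lagrangian is
\[
  \eps+\tau(1-\one^\top\pi)+(\pi-M^\top\one)^\top h
  -\eps\|x_0\|^2+\sum_jc_j\langle g_j,x_0\rangle
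  -\sum_{j,k}(MW)_{jk}\langle g_j,g_k\rangle .
\]
For $\eps>0$, dual feasibility is therefore~\eqref{eq:cert} with $M\one\ge0$ in
place of $M\one>0$.

Let $M$ be proportional to $\operatorname{diag}(1,s,\ldots,s^{N-1})$. Then
$M^{1/2}WM^{-1/2}\to I$ as $s\downarrow0$. For small $s$ and large $\eps$, the
semidefinite dual constraint is thus strictly satisfied, so there is no duality
gap. Mixing a nearly optimal dual point with this one makes $M\one>0$. Hence a
certificate exists for every $\eps>\eps_\star$.

\paragraph{Two indistinguishable functions.}
Let $0<\eps<\eps_\star$. Choose vectors and values satisfying~\eqref{eq:pep} with
$h_k>\eps$ for all $k$. Introduce one additional coordinate $u$, and set
\[
  \varphi_\pm(y,u)=\max\Bigl\{0,\ \eps\pm\eps^{3/4}u,\
  \max_k\bigl(h_k+\langle g_k,y-y_k\rangle\bigr)\Bigr\}.
\]
These functions vanish at $(0,\mp\eps^{1/4})$. At $(y_k,0)$, both have value $h_k$
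and subgradient $(g_k,0)$.

The Moreau envelopes $f_\pm(x)=\min_w\{\varphi_\pm(w)+\frac12\|x-w\|^2\}$ are convex
and $1$-smooth, with minimum $0$. At $(y_k+g_k,0)$, both have gradient $(g_k,0)$ and
value $h_k+\frac12\|g_k\|^2$. These points are the iterates of~\eqref{eq:method}
from $(x_0,0)$. Every output rule therefore receives the same data from the two
functions. Furthermore,
\[
  f_\pm(x,u)\ge\eps\pm\eps^{3/4}u-\tfrac12\eps^{3/2}.
\]
At every point, one of the two functions is thus at least
$\eps-\frac12\eps^{3/2}$.

The squared initial distance is at most $1+\sqrt\eps$. Replace $f_\pm$ by
$s^2f_\pm(\cdot/s)$ and $x_0$ by $sx_0$, where $s^{-2}=1+\sqrt\eps$. This gives
\[
  \mathcal E(W)\ge\frac{\eps-\frac12\eps^{3/2}}{1+\sqrt\eps}
  \ge\eps\bigl(1-\tfrac32\sqrt\eps\bigr).
\]
By continuity the bound holds for all $\eps\le\eps_\star$, which includes every
$\eps$ that admits no certificate.\qed

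\section{Transfer-function estimates}
\label{app:transfer}

This appendix proves Lemma~\ref{lem:small}. Put $r=e^{-1/k}$. The Poisson kernel at
$r$ is at least $k/(CG^2)$ on $[0,G/N]$. Hence
\begin{equation}
  K(r)=P(r)^2\ge k^2/(CG^6).
  \label{eq:gain}
\end{equation}

\paragraph{Partial sums of the logarithm.}
Let $1\le q\le k$, and write $\log(K+q^2)=\sum_{j\ge0}\phi_jz^j$, using the principal
branch. We claim that
\begin{equation}
  \sum_{j\le k}\phi_j=2\log k+O(\log G),
  \label{eq:bode}
\end{equation}
uniformly in $q$.

The imaginary part of the logarithm is a bounded harmonic function. Its boundary
function $\omega$ satisfies $|\omega|\le\pi$, and
$\phi_j=\frac2\pi\int_0^\pi\omega(\theta)\sin(j\theta)\,d\theta$ for $j\ge1$.
Therefore
\[
  \sum_{j\le k}\phi_j=\log(1+q^2)+\frac2\pi\int_0^\pi\omega A_1,\qquad
  \log(K(r)+q^2)=\log(1+q^2)+\frac2\pi\int_0^\pi\omega A_2,
\]
where
\[
  A_1(\theta)=\sum_{j=1}^k\sin(j\theta),\qquad
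  A_2(\theta)=\sum_{j\ge1}r^j\sin(j\theta)
  =\frac{\sin\theta}{2(\cosh(1/k)-\cos\theta)} .
\]
Both functions have modulus at most $C\min\{k,1/\theta\}$. The interval $[0,1/k]$
thus contributes $O(1)$ to each integral.

The same is true of $[1/q,\pi]$. To see this, note that
$\operatorname{Re}P^{1/2}\ge|P|^{1/2}/\sqrt2$. This positive harmonic function
dominates the Poisson integral of its boundary values. Evaluating it at $e^{-h}$
gives
\[
  \frac1h\int_0^h|P(e^{i\theta})|^{1/2}\,d\theta\le CP(e^{-h})^{1/2}\le Ch^{-1/2},
  \qquad0<h\le\pi .
\]
Also $|\omega|=|\arg(1+P^2/q^2)|\le C(|P|/q)^{1/2}$. Summing over dyadic intervals
yields $\int_{1/q}^\pi|\omega|\,d\theta/\theta=O(1)$.

On the remaining interval $I=[1/k,1/q]$, we have $|A_1|\le CA_2$. Direct integration
gives $\int_IA_i=\log(k/q)+O(1)$ for $i=1,2$. Consequently
\begin{align*}
  \sum_{j\le k}\phi_j&=2\log k-\frac2\pi\int_I(\pi-\omega)A_1+O(1),\\
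  \log(K(r)+q^2)&=2\log k-\frac2\pi\int_I(\pi-\omega)A_2+O(1).
\end{align*}
By~\eqref{eq:gain}, the last integral is $O(\log G)$. Since $\pi-\omega\ge0$, it
bounds the modulus of the preceding integral up to a constant. This
proves~\eqref{eq:bode}.

\paragraph{A small real value.}
We have $1/(\lambda(1+\lambda K))=-\partial_\lambda\log(K+1/\lambda)$.
Applying~\eqref{eq:bode} with $q=k$ and with $q=k/\sqrt\Lambda$ gives
\[
  \int_{1/k^2}^{\Lambda/k^2}Q_k(\lambda)\,\frac{d\lambda}\lambda=O(\log G).
\]
For $\Lambda=G^{CE}$ with $C$ large, it follows that $Q_k<1/(4E)$ somewhere in this
interval. Since $Q_k(0)=1$, there is $\lambda_0\in(0,\Lambda/k^2]$ with
$Q_k(\lambda_0)=1/(4E)$.

\paragraph{Proof of (i).}
The value $P(z)$ is an average of the numbers $J(ze^{\pm i\theta})$. Since
$|J(w)|^2\le4\operatorname{Re}J(w)/(1-|w|^2)$, we obtain
$|P|^2\le5k\operatorname{Re}P$ on $|z|=r$. In particular, the mean of $|K|$ on this
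circle is at most $5k$.

Let $0\le\lambda\le2\Lambda/k^2$. If $\lambda|P|^2\le1/2$, then
$|1+\lambda K|\ge1/2$. Otherwise,
\[
  |1+\lambda K|=|\sqrt\lambda P+i|\,|\sqrt\lambda P-i|
  \ge\sqrt\lambda\operatorname{Re}P\ge\frac1{10k\sqrt\lambda}.
\]
In both cases $|1+\lambda K|^{-2}\le200\Lambda$. Since $|1-z|\ge1/(2k)$, Cauchy's
formula gives
\[
  |Q_k'(\lambda)|=\Bigl|[z^k]\frac{K}{(1-z)(1+\lambda K)^2}\Bigr|\le C\Lambda k^2 .
\]
An interval starting at $\lambda_0$ now has the properties required in (i).

\paragraph{Proof of (ii).}
Put $\tau=(36\Lambda/k)^2\le1/100$ and $s=e^{-8\sqrt\tau}$, so that
$\tau J(s)^2\le1/4$. The coefficients of $K$ are dominated in modulus by those of
$J^2$. Hence, for $|\lambda|\le\tau$,
\[
  |Q_k(\lambda)|\le s^{-k}\sum_{n\ge0}\bigl(\tau J(s)^2\bigr)^n\le2e^{288\Lambda}.
\]
If $Q_k$ had no zero in this disk, $u=\log(2e^{288\Lambda}/|Q_k|)$ would be
nonnegative and harmonic there. Harnack's inequality would give
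\[
  \log4\le u(\lambda_0)-u(0)\le\frac{4\lambda_0}\tau\,u(0)
  \le\frac{4\cdot289\Lambda}{1296\Lambda}<1,
\]
which is false.\qed

\begin{thebibliography}{99}

\bibitem{ah} Z.~Allen-Zhu and E.~Hazan, Optimal black-box reductions between
optimization objectives, \emph{NeurIPS}, 2016.

\bibitem{as} Y.~Arjevani and O.~Shamir, On the iteration complexity of oblivious
first-order optimization algorithms, \emph{ICML}, 2016.

\bibitem{bode} H.~W.~Bode, \emph{Network Analysis and Feedback Amplifier Design},
Van Nostrand, 1945.

\bibitem{dt} Y.~Drori and M.~Teboulle, Performance of first-order methods for smooth
convex minimization: a novel approach, \emph{Math. Program.} 145 (2014).

\bibitem{duren} P.~L.~Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.

\bibitem{gfj} E.~Ghadimi, H.~R.~Feyzmahdavian, and M.~Johansson, Global convergence
of the heavy-ball method for convex optimization, arXiv:1412.7457, 2014.

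\bibitem{gjp} B.~Grimmer, S.~Jo, and C.~Park, On minimax optimality and uniqueness of
fixed-step first-order methods for smooth convex optimization, arXiv:2609.07671, 2026.

\bibitem{gsw} B.~Grimmer, K.~Shu, and A.~L.~Wang, A strengthened conjecture on the
minimax optimal constant stepsize for gradient descent, arXiv preprint, 2024.

\bibitem{jh} Y.~Jeong and Y.~Hong, Silver rate is sharp for gradient descent,
arXiv:2611.30100, 2026.

\bibitem{kf} D.~Kim and J.~A.~Fessler, Optimized first-order methods for smooth convex
minimization, \emph{Math. Program.} 159 (2016).

\bibitem{kim} J.~Kim, A proof of exact convergence rate of gradient descent,
Parts I and II, arXiv preprints, 2024.

\bibitem{lrp} L.~Lessard, B.~Recht, and A.~Packard, Analysis and design of optimization
algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016).

\bibitem{ny} A.~S.~Nemirovski and D.~B.~Yudin, \emph{Problem Complexity and Method
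Efficiency in Optimization}, Wiley, 1983.

\bibitem{nesterov83} Yu.~Nesterov, A method of solving a convex programming problem
with convergence rate $O(1/k^2)$, \emph{Soviet Math. Dokl.} 27 (1983).

\bibitem{lectures} Yu.~Nesterov, \emph{Lectures on Convex Optimization}, second
edition, Springer, 2018.

\bibitem{prcs} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg, Batched bandit
problems, \emph{Ann. Statist.} 44 (2016).

\bibitem{thg} A.~B.~Taylor, J.~M.~Hendrickx, and F.~Glineur, Smooth strongly convex
interpolation and exact worst-case performance of first-order methods,
\emph{Math. Program.} 161 (2017).

\bibitem{ups} V.~Ugrinovskii, I.~R.~Petersen, and I.~Shames, A robust control approach
to asymptotic optimality of the heavy ball method for optimization of quadratic
functions, \emph{Automatica} 155 (2023).

\bibitem{zf} G.~Zames and P.~L.~Falb, Stability conditions for systems with monotone
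and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968).

\bibitem{zhang} L.~Zhang, The Grimmer--Shu--Wang certificate and the Drori--Teboulle
minimax constant-stepsize bound for $N\ge3$, arXiv:2605.11421, 2026.

\end{thebibliography}

\end{document}
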